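\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\begin{document}
\title{Event-Triggered Platoon Control With Zero Input During DoS Attacks: An Exact Integral Test for the Tolerable Attack Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much denial of service (DoS) a vehicle platoon can tolerate when the followers apply zero input during attacks. The vehicles have third-order dynamics with uncertain time-varying lags in a known positive interval. The leader is unforced and roots a spanning tree, and attacks block all links at once. After $s$ seconds of communication, the attacker may have denied up to $D+g(s)$ seconds, at any frequency. Here $D$ is an arbitrary offset, and $g$ is positive, nondecreasing and unbounded, with $(1+s)g'/g$ bounded. We prove that tracking can be guaranteed if and only if $J(t)=\int_0^t ds/g(s)$ diverges. The attacked fraction of time may therefore tend to one. For every $c<2$, a distributed event-triggered law with a scheduled gain achieves an error of order $e^{-cJ(t)}$, with a positive minimum time before each triggered broadcast. If $J$ diverges and $g(s)/s\to\infty$, no causal zero-input controller guarantees an exponent $c>2$. Under the usual frequency and duration model, a constant gain gives exponential tracking whenever the affected fraction of time is bounded below one.
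\end{abstract}

\begin{IEEEkeywords}
Vehicle platoon, denial-of-service attacks, dynamic event-triggered mechanism, parameter uncertainty, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}
A platoon keeps its formation by exchanging states over vehicle-to-vehicle (V2V) links. These links have limited capacity, and a denial-of-service (DoS) attack can block them. The power-train lag of each vehicle is also known only approximately. A platoon controller should thus transmit sparingly, survive long outages, and tolerate parameter uncertainty.

The standard DoS model of De Persis and Tesi \cite{dpt} limits the attacks to an average fraction $1/D_2$ of time and an average frequency $1/T_2$. With retransmission period $h$, Feng and Tesi \cite{ft} stabilize a known linear plant by a predictor whenever
\begin{equation}
\delta:=1/D_2+h/T_2<1,\label{delta}
\end{equation}
which is the best possible bound in that model. Senejohnny \emph{et al.} \cite{sen} obtain a condition of the same type for first-order consensus. Heterogeneous uncertain platoons under intermittent attacks are treated in \cite{ge}.

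To save transmissions, Girard \cite{gir} introduced the dynamic event-triggered mechanism (DETM). It is combined with DoS resilience in \cite{dolk}, and in \cite{aa} under a linear bound on the attack duration alone. Dynamic triggers with a minimum inter-event time are designed in \cite{dolk,bn}.

Our starting point is the work of Han \emph{et al.} \cite{han}, who combine a DETM with an uncertain lag and set the input to zero during attacks. We call a controller with the latter property \emph{coasting}. Their Theorems 1 and 2 assert stability under a matrix inequality and two lower bounds on $D_2$ and $T_2$. These bounds imply (\ref{delta}), and in their example they allow an attacked fraction below $9\%$. For a single controllable single-input linear plant with no eigenvalue in the open right half-plane, Chitour and Sigalotti \cite{cs}, extending \cite{ccls}, show that a constant gain can tolerate outages if every window of a fixed length contains a fixed amount of actuation. For symmetric first-order consensus on a connected graph, infinite total communication time is enough \cite{ht}. A platoon is harder, because a coasting vehicle turns its speed error into a growing spacing error. To our knowledge, it was not known whether a coasting platoon can survive when the attacked fraction tends to one, or where the limit lies.

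This paper locates that limit. Its contributions are the following.
\begin{itemize}
\item The linear duration bound is replaced by a general budget $g$ of regular growth, and the frequency bound is removed. Tracking by a coasting controller can be guaranteed exactly when $\int^\infty ds/g(s)=\infty$. The test is the same for every graph with a spanning tree and every interval of lags.
\item The optimal decay exponent for superlinear budgets is shown to be $2$. It is approached by the feedback structure of \cite{han} with a scheduled position gain and a modified trigger. The converse covers nonlinear and centralized coasting controllers.
\item In the attack model of \cite{han}, the matrix inequality and both attack conditions are replaced by (\ref{delta}) alone, with a constant gain and exponential convergence.
\end{itemize}

Section II sets up the problem. Section III proves the stability theorems, excludes Zeno behavior, and proves the converse. Section IV gives examples, and Section V concludes.

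\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, and $\|z\|_P^2=z^TPz$ for a symmetric matrix $P>0$. For a set of times, $|\cdot|$ is its length. Differential relations hold almost everywhere. The letter $C$ denotes a positive constant that may change between occurrences.

\section{PROBLEM FORMULATION}
\subsection{Longitudinal Vehicle Platoon Model}
The leader $0$ and the followers $1,\dots,N$ obey
\begin{equation}
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \dot a_i=\varpi_i(t)(u_i-a_i),\qquad \varpi_i=1/\tau_i,\label{plant}
\end{equation}
with $u_0=0$ as in \cite{han}. The lags $\tau_i(\cdot)$ are unknown measurable functions with values in a known interval $[\tau_m,\tau_M]\subset(0,\infty)$. Fix a nominal value $\bar\tau$ in this interval, and put
\[
\Delta=\tau_M-\tau_m,\qquad \bar A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\bar\tau\end{bmatrix}.
\]
For a desired spacing $l$, let $x_i=[p_i+il,v_i,a_i]^T$. The tracking errors $e_i=x_i-x_0$ are stacked in $e$.

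\subsection{V2V Communication}
Let $\alpha_{ij}=1$ if follower $i$ uses the broadcasts of vehicle $j\ne i$, and $\alpha_{ij}=0$ otherwise. The matrix $\mathcal H\in\mathbb R^{N\times N}$ has entries $\mathcal H_{ii}=\sum_{j=0}^N\alpha_{ij}$ and $\mathcal H_{ij}=-\alpha_{ij}$ for $j\neq i$.

\emph{Assumption 1:} The links in use contain a directed spanning tree rooted at the leader.

Under Assumption 1, every eigenvalue of $\mathcal H$ has positive real part \cite{rb}.

\subsection{Model of DoS Attacks}
The $j$th attack starts at $b_j$, lasts $d_j\ge0$, and blocks all links. It is followed by a recovery delay $h_j\in[0,h]$, with $d_j+h_j>0$. Finitely many attacks start in each bounded interval. The affected and unaffected sets are
\[
\mathcal A^*=\bigcup_j[b_j,b_j+d_j+h_j),\qquad \mathcal S^*=[0,\infty)\setminus\mathcal A^*.
\]
Their intersections with $[t_1,t_2)$ are written $\mathcal A^*(t_1,t_2)$ and $\mathcal S^*(t_1,t_2)$. The accumulated communication time is $s(t)=|\mathcal S^*(0,t)|$.

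A \emph{budget} is a nondecreasing, unbounded $C^1$ function $g:[0,\infty)\to(0,\infty)$ with
\begin{equation}
\sup_{s\ge0}\,(1+s)g'(s)/g(s)<\infty.\label{reg}
\end{equation}
We write $J(s)=\int_0^s d\xi/g(\xi)$.

\emph{Assumption 2:} For a budget $g$ and an offset $D\ge0$,
\begin{equation}
|\mathcal A^*(0,t)|\le D+g(s(t))\qquad\text{for all }t\ge0.\label{budget}
\end{equation}

Assumption 2 does not restrict the frequency. It also lets the attacker save its budget for arbitrarily long blackouts. Since $t\le s(t)+D+g(s(t))$, we have $s(t)\to\infty$, and
\begin{equation}
0\le J(t)-J(s(t))\le \frac{t-s(t)}{g(s(t))}\le 1+\frac{D}{g(0)}.\label{clock}
\end{equation}

We also treat the model of \cite{dpt,han}. Let $\mathcal A(t_1,t_2)$ be the attacked part of $[t_1,t_2)$, without recovery delays, and let $\mathcal N(t_1,t_2)$ count the attacks that start there.

\emph{Assumption 3:} Condition (\ref{delta}) holds, and for all $t_2\ge t_1\ge0$,
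\[
|\mathcal A(t_1,t_2)|\le D_1+\frac{t_2-t_1}{D_2},\qquad \mathcal N(t_1,t_2)\le T_1+\frac{t_2-t_1}{T_2}.
\]

Recovery delays add at most $h(\mathcal N(t_1,t_2)+1)$ to the attacked time in a window. Hence Assumption 3 gives
\begin{equation}
|\mathcal A^*(t_1,t_2)|\le \bar D+L|\mathcal S^*(t_1,t_2)|,\qquad \bar D=\frac{D_1+h(T_1+1)}{1-\delta},\quad L=\frac{\delta}{1-\delta}.\label{window}
\end{equation}
In particular, it implies Assumption 2 with an affine budget.

\subsection{Event-Based Distributed Platooning Control Law}
When vehicle $i\in\{0,\dots,N\}$ broadcasts, the estimate $\hat x_i$ is reset to $x_i$. At other times $\dot{\hat x}_i=\bar A\hat x_i$. As in \cite{han}, the vehicles know whether the current time is affected. The followers apply
\begin{equation}
u_i=\begin{cases}-K\sum_{j=0}^N\alpha_{ij}(\hat x_i-\hat x_j),&t\in\mathcal S^*,\\ 0,&t\in\mathcal A^*,\end{cases}\qquad K=k\,[\lambda(t),\,1,\,\bar\tau].\label{law}
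\end{equation}
Here $k>0$ is constant, and $\lambda(t)\in(0,1]$ is either a constant or a function of $s(t)$.

\subsection{Resilient and Dynamic Event-Triggered Mechanism}
Let $\varepsilon_i=\hat x_i-x_i$ and $\chi_i=(u_i^2+a_i^2)^{1/2}$. Every vehicle broadcasts at the start of each maximal interval of $\mathcal S^*$. Within such an interval, vehicle $i$ broadcasts again as soon as
\begin{equation}
\beta_1\|\varepsilon_i\|^2-\beta_2\chi_i^2\ge\theta_i.\label{trig}
\end{equation}
The internal variable starts at $\theta_i(0)>0$, is frozen on $\mathcal A^*$, and on $\mathcal S^*$ obeys
\begin{equation}
\dot\theta_i=-\varrho\theta_i-\beta_1\|\varepsilon_i\|^2+\beta_2\chi_i^2.\label{theta}
\end{equation}
We fix any $\varrho>0$ and set $\beta_2=1/(2\tau_M)$. Between broadcasts $\dot\theta_i\ge-(\varrho+1)\theta_i$, so $\theta_i$ stays positive. This is the mechanism of \cite{gir,han}, except that $\chi_i$ replaces the norm of the neighborhood tracking error.

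\subsection{Tracking Error Dynamics}
Two changes of variables are used, in the analysis only.

First, $|a_0(t')|\le|a_0(t)|e^{-(t'-t)/\tau_M}$ for $t'\ge t$. Integrating twice gives a uniform motion $x_\infty=[p_\infty+v_\infty t,v_\infty,0]^T$ with $\|x_0-x_\infty\|\le(1+\tau_M+\tau_M^2)|a_0|$. Subtracting $x_\infty$ from all $x_i$ and $\hat x_i$ changes neither the closed-loop equations nor $e$. We do so, and again call the components of $x_i$ by $p_i,v_i,a_i$. Thus
\begin{equation}
\|x_0\|\le(1+\tau_M+\tau_M^2)|a_0|.\label{leader}
\end{equation}

Second, for each follower define
\[
m_i(t)=\int_t^\infty e^{-\int_t^\xi\varpi_i}\,d\xi,\qquad n_i(t)=\int_t^\infty e^{-\int_t^\xi\varpi_i}\,m_i(\xi)\,d\xi.
\]
Then $m_i\in[\tau_m,\tau_M]$ and $0<n_i\le\tau_M^2$. Also $\dot m_i=\varpi_im_i-1$ and $\dot n_i=\varpi_in_i-m_i$. Put
\[
y_i=p_i-n_ia_i,\qquad w_i=v_i+m_ia_i,\qquad \sigma_i=w_i+\lambda y_i.
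\]
Stack $y,w,\sigma,a,u$ over the followers, and $\varepsilon$ over all vehicles. Differentiation gives
\begin{equation}
\dot y=w-\mathrm{diag}(n_i\varpi_i)u,\qquad \dot w=B(t)u,\qquad B=\mathrm{diag}(m_i\varpi_i).\label{yw}
\end{equation}
The diagonal entries of $B$ lie in $[\tau_m/\tau_M,\tau_M/\tau_m]$. On $\mathcal A^*$, the pair $(y,w)$ is an exact unforced double integrator, whatever the lags are.

We have $Kx_i=k[\sigma_i+(\bar\tau-m_i+\lambda n_i)a_i]$. Together with (\ref{leader}), this shows that on $\mathcal S^*$
\begin{equation}
u=-k\mathcal H\sigma+k\nu,\qquad \|\nu\|^2\le C_0\Omega,\qquad \Omega=(\Delta+\lambda\tau_M^2)^2\|a\|^2+\|\varepsilon\|^2+a_0^2,\label{u}
\end{equation}
where $C_0$ depends only on the graph and $\tau_M$. The size of the initial condition is measured by
\[
X_0=\|e(0)\|+|a_0(0)|+\Big(\sum_{i=0}^N\theta_i(0)\Big)^{1/2}.
\]

\section{MAIN RESULTS}
We first treat a known lag and then uncertain lags. Section III-C shows, independently of stability, that solutions exist for all time. Section III-D proves that the attack condition and the exponent cannot be improved.

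\subsection{Stability Analysis in the Absence of Parameter Uncertainty}
The following lemma allows $\Delta>0$, so that it serves both stability theorems. It assumes a constant matrix $P>0$ such that, for all admissible lags,
\begin{equation}
z^TPB(t)\mathcal Hz\ge\|z\|^2\qquad\text{for all }z\in\mathbb R^N,\ t\ge0.\label{P}
\end{equation}
For an auxiliary signal $r(t)\in(0,2)$, let $\psi(r)=r/(2-r)$ and
\begin{equation}
W=\|y\|_P^2+\frac{Z}{\lambda^2},\qquad Z=\psi(r)\|\sigma\|_P^2+\eta\sum_{i=1}^N(a_i^2+\theta_i)+\eta_0(a_0^2+\theta_0).\label{W}
\end{equation}
The signal $r$ will record the attacker's unspent budget. Note that $W$ does not jump at broadcasts.

\emph{Lemma 1:} Assume (\ref{P}) and fix $r_0\in(0,1)$. There is $k_*>0$ such that, for every $k>0$ with $k\Delta\le k_*$, there are positive constants $\beta_1,\eta,\eta_0,C_*$ and $\lambda_*\le1$ with the following property. If $\lambda(t)\in(0,\lambda_*]$ and $r(t)\in[r_0,2-r_0]$ are locally Lipschitz, and $\kappa=|\dot\lambda|/\lambda+|\dot r|$, then
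\begin{align}
\dot W&\le\frac{2|\dot r+\lambda|}{r(2-r)}\,W&&\text{on }\mathcal A^*,\text{ where }\dot\lambda=0,\label{off}\\
\dot W&\le\big[-2\lambda+C_*(\lambda^2+\kappa^2)\big]W&&\text{on }\mathcal S^*,\text{ where }\kappa\le\lambda_*.\label{on}
\end{align}
Moreover, $\|e\|^2\le CW$.

\emph{Proof:} \emph{Step 1: affected times.} Put $z=\sigma/\lambda$. By (\ref{yw}), $\dot y=\dot z=\lambda(z-y)$. The weight $\psi$ solves $\psi'=(1+\psi)^2/2$, so $2\psi-\psi'=-(1-\psi)^2/2$. Therefore
\begin{align*}
\frac{d}{dt}\big(\|y\|_P^2+\psi\|z\|_P^2\big)
&=\lambda\big[-2\|y\|_P^2+2(1-\psi)y^TPz+(2\psi-\psi')\|z\|_P^2\big]+\psi'(\dot r+\lambda)\|z\|_P^2\\
&=-\frac\lambda2\|2y-(1-\psi)z\|_P^2+\psi'(\dot r+\lambda)\|z\|_P^2,
\end{align*}
where $\psi$ and $\psi'$ are evaluated at $r$. The other terms of $W$ do not increase on $\mathcal A^*$. Since $\psi'/\psi=2/(r(2-r))$, inequality (\ref{off}) follows.

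\emph{Step 2: choice of parameters.} Consider $t\in\mathcal S^*$, and let $\psi_0=\psi(r_0)<1$. By (\ref{u}), (\ref{P}) and Young's inequality, there is $C_1\ge1$, independent of $k$, $\lambda$ and $\beta_1$, such that
\begin{equation}
2\psi\sigma^TPBu\le-k\psi_0\|\sigma\|^2+C_1k\Omega,\qquad \|u\|^2\le C_1k^2(\|\sigma\|^2+\Omega).\label{C1}
\end{equation}
From (\ref{plant}), $\frac{d}{dt}a_i^2\le\varpi_i(u_i^2-a_i^2)\le u_i^2/\tau_m-2\beta_2a_i^2$. Adding (\ref{theta}) gives, for $i=0,\dots,N$,
\begin{equation}
\frac{d}{dt}(a_i^2+\theta_i)\le\frac{2}{\tau_m}u_i^2-\beta_2a_i^2-\varrho\theta_i-\beta_1\|\varepsilon_i\|^2.\label{ath}
\end{equation}
Choose
\[
k_*=\frac{\sqrt{\psi_0\tau_m\beta_2}}{8C_1},\qquad \eta=\frac{\psi_0\tau_m}{4C_1k},\qquad \eta_0=\eta+\frac{4C_1k}{\beta_2},\qquad \beta_1=\frac{4C_1k}{\eta},
\]
and require $k\lambda_*\tau_M^2\le k_*$. Then $\Delta+\lambda\tau_M^2\le2k_*/k$, and hence
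\begin{equation}
2C_1k\Omega\le\tfrac12\big(\eta\beta_2\|a\|^2+\eta\beta_1\|\varepsilon\|^2+\eta_0\beta_2a_0^2\big).\label{absorb}
\end{equation}
Since $\dot\sigma=Bu+\lambda\dot y+\dot\lambda y$, we can write
\begin{equation}
\dot Z=E+2\psi\sigma^TP(\lambda\dot y+\dot\lambda y)+\psi'\dot r\|\sigma\|_P^2,\label{Zdot}
\end{equation}
where $E$ is $2\psi\sigma^TPBu$ plus the derivative of the last two terms of $Z$. By (\ref{C1}), (\ref{ath}) and $u_0=0$,
\[
E\le-\frac{k\psi_0}{2}\|\sigma\|^2+2C_1k\Omega-\eta\beta_2\|a\|^2-\eta\beta_1\|\varepsilon\|^2-\eta_0\beta_2a_0^2-\eta\varrho\sum_{i=0}^N\theta_i.
\]
Let $\zeta^2=\|\sigma\|^2+\|a\|^2+\|\varepsilon\|^2+a_0^2+\sum_{i=0}^N\theta_i$, with $\zeta\ge0$. By (\ref{absorb}), $E\le-3\mu\zeta^2$ for some $\mu>0$ independent of $\lambda_*$.

\emph{Step 3: unaffected times.} The constants in this step are also independent of $\lambda_*$. Put $Y=\lambda\|y\|_P$, so that $\lambda^2W=Y^2+Z$. We have $Z\le C\zeta^2$ and $\|u\|\le C\zeta$. From (\ref{yw}) and $w=\sigma-\lambda y$,
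\[
\|\dot y+\lambda y\|\le C\zeta,\qquad \|\lambda\dot y+\dot\lambda y\|\le C\lambda\zeta+C(\lambda+\kappa)Y.
\]
Using these bounds in (\ref{Zdot}) gives
\begin{align*}
\lambda^2\dot W&=2\lambda^2y^TP\dot y+\dot Z-2(\dot\lambda/\lambda)Z\\
&\le-2\lambda Y^2-3\mu\zeta^2+C_2(\lambda+\kappa)(\zeta^2+Y\zeta)
\end{align*}
for a constant $C_2$. With $C_*=C_2^2/(2\mu)$, Young's inequality gives
\[
C_2(\lambda+\kappa)Y\zeta\le\mu\zeta^2+C_*(\lambda^2+\kappa^2)Y^2.
\]
Decrease $\lambda_*$ so that $2C_2\lambda_*\le\mu$ and $2\lambda_*Z\le\mu\zeta^2$. Then
\[
\lambda^2\dot W\le-2\lambda(Y^2+Z)+C_*(\lambda^2+\kappa^2)Y^2,
\]
which implies (\ref{on}).

Finally, $p_i=y_i+n_ia_i$ and $v_i=\sigma_i-\lambda y_i-m_ia_i$. With (\ref{leader}) and $\lambda\le1$, this gives $\|e\|^2\le CW$. \hfill$\blacksquare$

\emph{Theorem 1:} Let Assumption 1 hold, let $\tau_m=\tau_M=\bar\tau$, and take any $k>0$. Consider the closed loop (\ref{plant}), (\ref{law})--(\ref{theta}).
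\begin{enumerate}
\item[(a)] For every budget $g$ and every $c\in(0,2)$, there are $\beta_1,G>0$ such that the gain
\begin{equation}
\lambda(t)=\frac{\bar c}{G+g(s(t))},\qquad \bar c=1+\frac c2,\label{sched}
\end{equation}
has the following property. For every $D\ge0$ there is $C_D$ such that every attack satisfying Assumption 2 yields
\begin{equation}
\|e(t)\|\le C_DX_0\,e^{-cJ(t)},\qquad t\ge0.\label{rate}
\end{equation}
The controller does not depend on $D$.
\item[(b)] Given the parameters in Assumption 3, there are $\beta_1>0$, a constant $\lambda>0$ and $C$ such that every attack satisfying Assumption 3 yields
\[
\|e(t)\|\le CX_0\,e^{-\lambda(1-\delta)t/2},\qquad t\ge0.
\]
\end{enumerate}

\emph{Proof:} Here $B=I_N$, so the solution of $P\mathcal H+\mathcal H^TP=2I_N$ satisfies (\ref{P}). Since $\Delta=0$, Lemma 1 applies to every $k$. Once $\lambda(0)$ is fixed, (\ref{leader}) gives $W(0)\le CX_0^2$.

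(a) Apply Lemma 1 with $r_0=(2-\bar c)/3$. Let $\bar\kappa(s)=3g'(s)/(G+g(s))$. By (\ref{reg}), $\int_0^\infty\bar\kappa^2ds<\infty$. Since $g'$ is continuous and $g'/g\to0$, we can fix $G$ so large that $\bar\kappa\le\lambda_*$ and $\lambda\le\lambda_*$ throughout. The gain is constant on each affected interval, and $|\dot\lambda|/\lambda=\bar\kappa/3$ on $\mathcal S^*$.

Let $s_D$ be the least $s\ge0$ with $\bar cD\le r_0(G+g(s))$, and let $t_D$ be the first time with $s(t)=s_D$. Then $t_D\le s_D+D+g(s_D)$ for every admissible attack. On $[0,t_D)$ take $r=1$. Lemma 1 gives $\dot W\le2(1+C_*)W$ there. For $t\ge t_D$ take
\[
r=r_0+\lambda\big(D+g(s(t))-|\mathcal A^*(0,t)|\big).
\]
By (\ref{budget}) and $\lambda D\le r_0$, we have $r_0\le r\le2r_0+\bar c=2-r_0$. Changing $r$ at $t_D$ multiplies $W$ by at most $\psi(2-r_0)$. Hence $W(t_D)\le CX_0^2$, where $C$ depends on $D$ but not on the attack.

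After $t_D$, we have $\dot r=-\lambda$ on $\mathcal A^*$. By (\ref{off}), $W$ does not increase there. On $\mathcal S^*$,
\[
\dot r=\frac{g'}{G+g}\,\big(\bar c-(r-r_0)\big),
\]
so $|\dot r|\le2\bar\kappa/3$ and $\kappa\le\bar\kappa$. Regard $\lambda$ as a function of $s$. Integrating (\ref{on}) gives
\[
W(t)\le CX_0^2\exp\Big(-\int_0^{s(t)}(2\lambda-C_*\lambda^2)\,ds\Big),\qquad t\ge0,
\]
where $C$ absorbs the initial phase and $\int\bar\kappa^2ds$. As $s\to\infty$, the product $(2\lambda-C_*\lambda^2)g$ tends to $2\bar c>2c$. Thus $W(t)\le CX_0^2e^{-2cJ(s(t))}$, and (\ref{clock}) gives (\ref{rate}).

(b) Apply Lemma 1 with $r_0=1/2$. By (\ref{window}), the function
\[
U(t)=\max_{0\le t_1\le t}\big(|\mathcal A^*(t_1,t)|-L|\mathcal S^*(t_1,t)|\big)
\]
takes values in $[0,\bar D]$. It is Lipschitz, with $\dot U=1$ on $\mathcal A^*$ and $-L\le\dot U\le0$ on $\mathcal S^*$. Choose a constant $\lambda>0$ with
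\[
\lambda\bar D\le1,\qquad (1+L)\lambda\le\lambda_*,\qquad C_*(1+L^2)\lambda\le1,
\]
and set $r=3/2-\lambda U$. Lemma 1 gives $\dot W\le0$ on $\mathcal A^*$ and $\dot W\le-\lambda W$ on $\mathcal S^*$. The claim follows because (\ref{window}) gives $s(t)\ge(1-\delta)(t-\bar D)$. \hfill$\blacksquare$

\emph{Remark 1:} The proof in \cite{han} lets the Lyapunov function grow exponentially during an attack and jump at each switch. These two losses cause its duration and frequency conditions. Here the falling weight $\psi(r)$ compensates for the drift of the coasting vehicles, so neither loss occurs. Lyapunov weights that solve a Riccati equation along a clock go back at least to \cite{ctn}. In (\ref{W}) the clock is the unspent attack budget, and the pole of $\psi$ at $r=2$ sets the exponent.

\subsection{Robust Stability Analysis}
We consider three cases:
\begin{enumerate}
\item[(C1)] all followers share one uncertain lag $\tau(t)$, and the graph is arbitrary;
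\item[(C2)] the lags vary independently, and $\mathcal H$ is symmetric;
\item[(C3)] the lags vary independently, and the links in use form no directed cycle.
\end{enumerate}
Case (C1) is the setting of \cite{han}. Case (C3) can be arranged on any graph satisfying Assumption 1, by letting each follower use only the neighbors that are fewer hops from the leader.

\emph{Lemma 2:} Under Assumption 1, in each of (C1)--(C3) there is $P>0$ satisfying (\ref{P}). It depends only on $\mathcal H$, $\tau_m$ and $\tau_M$.

\emph{Proof:} Let $b=\tau_m/\tau_M$, so that $B\ge bI_N$. It suffices to prove (\ref{P}) up to a positive factor.

In (C1), $B$ is a scalar matrix, and the solution of $P\mathcal H+\mathcal H^TP=2I_N$ works.

In (C2), take $P=\mathcal H>0$. Then $z^TPB\mathcal Hz\ge b\|\mathcal Hz\|^2$.

In (C3), order the followers so that $\mathcal H$ is lower triangular. Its diagonal entries are at least one. Let $T=\mathrm{diag}(\gamma,\dots,\gamma^N)$. The off-diagonal entries of $TB\mathcal HT^{-1}$ are $O(\gamma)$ as $\gamma\to0$, uniformly in $B$. For small $\gamma>0$ we get $z^TT^2B\mathcal Hz\ge(b/2)\|Tz\|^2$, so $P=T^2$ works. \hfill$\blacksquare$

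\emph{Theorem 2:} Let Assumption 1 and one of (C1)--(C3) hold, with any $0<\tau_m\le\tau_M$. Then both conclusions of Theorem 1 hold for every $k>0$ with $k\Delta\le k_*$. The constant $k_*>0$ depends only on the graph, $\tau_m$, $\tau_M$ and, in part (a), on $c$. The design and the bounds are uniform over the admissible lags.

\emph{Proof:} Lemma 2 supplies (\ref{P}). Take $k_*$ from Lemma 1, with $r_0=(2-\bar c)/3$ in (a) and $r_0=1/2$ in (b). The proofs of (a) and (b) use the vehicle dynamics only through Lemma 1 and $W(0)\le CX_0^2$. The constants in both are independent of the lag functions, so those proofs apply unchanged. \hfill$\blacksquare$

\emph{Remark 2:} Part (b) reaches the bound (\ref{delta}) of \cite{ft} without steering during attacks. It is a networked, uncertain and event-triggered counterpart of \cite{cs}. Its gain depends on $D_1$ and $T_1$, unlike the gain in \cite{han}. For $\delta<1/2$ this dependence can be removed. Indeed, with $r=1$, Lemma 1 and (\ref{window}) give
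\[
W(t)\le CW(0)\exp\big(-\lambda[2(1-2\delta)-C_*\lambda]t\big),
\]
so any sufficiently small constant $\lambda$ works, at a rate independent of $D_1$ and $T_1$.

\subsection{Exclusion of Zeno Phenomenon}
\emph{Proposition 1:} Let $L_0=1+2/\tau_m$. For every attack and initial state, each broadcast triggered by (\ref{trig}) occurs at least
\[
t_{\min}=\big(1+2L_0+\varrho+L_0^2\beta_1/\beta_2\big)^{-1}
\]
after the previous broadcast of the same vehicle. Solutions exist on $[0,\infty)$.

\emph{Proof:} Between broadcasts,
\[
\dot\varepsilon_i=\bar A\varepsilon_i+[0,\,0,\,(\varpi_i-1/\bar\tau)a_i-\varpi_iu_i]^T,
\]
so $\|\dot\varepsilon_i\|\le L_0(\|\varepsilon_i\|+\chi_i)$. Let $F=\beta_1\|\varepsilon_i\|^2/\theta_i$ and $\xi=\chi_i\sqrt{F/\theta_i}$. By (\ref{theta}), on $\mathcal S^*$,
\[
\dot F\le(2L_0+\varrho)F+F^2+2L_0\sqrt{\beta_1}\,\xi-\beta_2\xi^2\le(2L_0+\varrho)F+F^2+L_0^2\beta_1/\beta_2.
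\]
A broadcast resets $F$ to zero, and (\ref{trig}) requires $F\ge1$. While $F\le1$ we have $\dot F\le1/t_{\min}$, which proves the bound. Apart from time zero, each attack causes at most one further broadcast per vehicle. Hence broadcasts cannot accumulate. Between them the states and estimates obey linear equations with bounded coefficients, so solutions are global. \hfill$\blacksquare$

\subsection{Necessity of the Integral Condition and Optimality of the Exponent}
Fix the initial state and the lags. A \emph{coasting controller} is any rule that assigns locally integrable inputs to each admissible set $\mathcal A^*$, subject to two conditions: the inputs vanish on $\mathcal A^*$, and their values on $[0,t)$ depend only on $\mathcal A^*(0,t)$. The rule may be nonlinear and centralized, may use continuous exact measurements, and may know $g$ and $D$. We call it \emph{locally bounded} if, for each $T$, the error $e$ is bounded on $[0,T]$ uniformly over the admissible attacks.

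\emph{Theorem 3:} Let $\tau_i\equiv\bar\tau$, let $g$ be a budget with $g(s)/s\to\infty$, and let $c>2$. There is $D\ge0$, depending only on $g$ and $c$, with the following property. Put $\bar y=[1,\bar\tau,0]e_1$. For every initial state with $\bar y(0)\ne0$ and every locally bounded coasting controller, some attack satisfying (\ref{budget}) yields
\begin{equation}
|\bar y(t)|\ge|\bar y(0)|\,e^{-cJ(t)}\qquad\text{for all }t\text{ in the unbounded set }\mathcal S^*.\label{lower}
\end{equation}

\emph{Proof:} Let $\bar w=[0,1,\bar\tau]e_1$. By (\ref{plant}), $\dot{\bar y}=\bar w$ and $\dot{\bar w}=u_1$. Choose $2<c_1<c_2<c$. Then choose $M>0$ so small that
\[
\Lambda:=\ln(c_1-1)+M\ln(1-c_1/c_2)>0.
\]
Define
\[
\tilde g(s)=\frac{c_2}{c}\,g(s)+\frac{c_2}{M}\,s,\qquad D=\sup_{s\ge0}\max\{0,\tilde g(s)-g(s)\}.
\]
The offset $D$ is finite because $g(s)/s\to\infty$. Let $R(t)=\tilde g(s(t))-|\mathcal A^*(0,t)|$. An attack that keeps $R$ positive satisfies (\ref{budget}).

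We build the attack one interval at a time, with zero recovery delays. Causality ensures that adding an interval does not change the earlier trajectory. The network is left open until the first time at which
\begin{equation}
-\bar w/\bar y\ge c_2/R.\label{fire}
\end{equation}
It is then jammed for $d=-c_1\bar y/\bar w$ seconds, and the rule is repeated. If (\ref{fire}) is never met, there is no further attack.

While the network is open, $R$ increases and $\frac{d}{dt}\ln|\bar y|\ge-c_2/R$, so $\bar y$ does not vanish. During an attack $\bar w$ is constant, so the attack multiplies $\bar y$ by $1-c_1$. By (\ref{fire}), $0<d\le(c_1/c_2)R$. Thus $R$ retains at least the fraction $1-c_1/c_2$ of its value and stays positive. At the end of the attack $\bar w/\bar y>0$, so an open interval of positive length follows.

Consider
\[
\Psi=\ln|\bar y|+M\ln\frac{R}{\tilde g(s)}.
\]
From the start of an attack to its end, $\Psi$ increases by at least $\Lambda$. While the network is open, $R\le\tilde g$ and $M\tilde g'\ge c_2$ give
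\[
\dot\Psi\ge-\frac{c_2}{R}+M\tilde g'\Big(\frac1R-\frac1{\tilde g}\Big)\ge-\frac{c_2}{\tilde g}\ge-\frac{c}{g}.
\]
Also $\Psi(0)=\ln|\bar y(0)|$ and $\Psi\le\ln|\bar y|$. At any open time after $n$ completed attacks, therefore,
\begin{equation}
\ln|\bar y(t)|\ge\ln|\bar y(0)|+n\Lambda-cJ(s(t)).\label{pot}
\end{equation}
Suppose infinitely many attacks occurred before some finite time $T$. Keeping only the first $n$ gives an admissible attack for each $n$. By (\ref{pot}), these attacks make $\bar y$ unbounded on $[0,T]$, contrary to local boundedness. The constructed attack is thus locally finite and admissible. Since $s(t)\le t$, (\ref{pot}) implies (\ref{lower}). \hfill$\blacksquare$

Call a budget $g$ \emph{tolerable} if, for every $D\ge0$, some coasting controller makes the worst-case value of $\|e(t)\|$ bounded and convergent to zero from every initial state. The worst case is taken over all attacks satisfying (\ref{budget}) and all lags with values in $[\tau_m,\tau_M]$.

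\emph{Corollary 1:} For every graph satisfying Assumption 1 and all $0<\tau_m\le\tau_M$, a budget $g$ is tolerable if and only if
\[
\int_0^\infty\frac{ds}{g(s)}=\infty.
\]
If this holds and $g(s)/s\to\infty$, then the supremum of the exponents $c$ for which coasting controllers can guarantee $\|e(t)\|=O(e^{-cJ(t)})$ in the worst case, for every $D$ and initial state, is exactly $2$.

\emph{Proof:} If the integral diverges, use the links of a spanning tree and apply Theorem 2(a) in case (C3). This gives tolerability and every exponent $c<2$. If also $g(s)/s\to\infty$, any exponent above $2$ is excluded by applying Theorem 3 with a smaller exponent that still exceeds $2$.

If the integral converges, monotonicity gives $s/g(s)\le2\int_{s/2}^sd\xi/g(\xi)\to0$. Theorem 3 then applies, and the right side of (\ref{lower}) has a positive limit. Hence $g$ is not tolerable. \hfill$\blacksquare$

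\emph{Remark 3:} The converse uses both the zero input and the absence of a frequency bound. It does not cover controllers that steer from predictions during attacks, as in \cite{ft}. Condition (\ref{reg}) is needed only for sufficiency. The constants $\beta_1$, $G$ and $C_D$ are not optimized and may depend on $N$.

\section{Illustrative Examples}
The examples follow from the theorems; no simulation is involved.

The platoon in \cite[Sec.~IV]{han} has four followers, a common lag in $[0.34,0.82]$~s and $h=0.02$~s, so it falls under (C1). The conditions reported there are $D_2>11.33$ and $T_2>9.46$. Theorem 2(b) requires only $1/D_2+0.02/T_2<1$. For instance, it covers $D_2=1.05$ and $T_2=1$, that is, one attack per second with $95\%$ of the time jammed. The price is a smaller position gain and slower convergence.

Table I evaluates Theorem 2(a) and Corollary 1 for several budgets.

\begin{table}[h]
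\centering
\caption{Guaranteed decay of the tracking error, for any $c<2$}
\begin{tabular}{lll}
\toprule
$g(s)$ for large $s$ & Order of the error bound & Exponents $c>2$\\
\midrule
$Ls$ & $t^{-c/L}$ & not addressed\\
$s\sqrt{\ln s}$ & $e^{-2c\sqrt{\ln t}}$ & impossible\\
$s\ln s$ & $(\ln t)^{-c}$ & impossible\\
$s\ln s\,\ln\ln s$ & $(\ln\ln t)^{-c}$ & impossible\\
$s(\ln s)^{q}$, $q>1$ & tracking cannot be guaranteed & not applicable\\
\bottomrule
\end{tabular}
\end{table}

Consider the single controller designed for $g(s)=(1+s)\ln(e+s)$. It achieves tracking under every attack satisfying Assumption 3, without knowing $D_1,D_2,T_1,T_2$. It also does so when the $n$th second of communication is followed by a blackout of $\ln n$ seconds, so that the attacked fraction tends to one. It even tolerates an attacker who spends all its saved budget whenever $s=n!$. In that case the ratio of a blackout's length to the whole preceding time tends to infinity. The last two attacks violate the duration bound of \cite{dpt,han} for every $D_1$ and every $D_2>1$.

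\section{Conclusion}
For platoons that apply zero input during DoS attacks, a duration budget $g$ of regular growth is tolerable exactly when $\int^\infty ds/g(s)$ diverges. For tolerable superlinear budgets, the optimal decay exponent is $2$. A distributed event-triggered law approaches this exponent under uncertain time-varying lags, and a constant-gain version converges exponentially whenever $1/D_2+h/T_2<1$. The analysis assumes an unforced leader and attacks that block all links together. Independent attacks on individual links, persistent disturbances, and bounds uniform in the platoon length remain to be studied.

\end{document}
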